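# A One-Variance Proof of Weak-to-Strong Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-strong distillation has a closed-form target policy, but the loss that drives a student toward it is nonconvex. Yang et al. (2026) characterize when a linear-softmax student can represent this target, and they prove geometric convergence of gradient descent through the spectrum of a Fisher operator. We give a shorter proof of their full theorem using one scalar, the average variance of the student–target log-probability ratio. Up to constants, this variance equals the inner product of the gradient with the parameter error and bounds the squared norms of both. Expanding one square then gives the contraction. The proof needs no Fisher operator, Hessian, or auxiliary lemma, and it allows features of any rank.

## 1 Introduction

Weak-to-strong on-policy distillation (OPD) trains a student on the change in token preferences between two smaller teachers (Feng et al., 2026; Yu et al., 2026). At a fixed prefix, the optimal policy adds a multiple of this change to the student's reference logits. Yang et al. (2026) use this closed form to evaluate teachers before any student is trained.

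Their main theorem addresses *whether training would reach the policy being evaluated*. In a linear-softmax model, the target is representable exactly when the student's features cover the centered teacher change. In that case, gradient descent approaches an explicit head at a geometric rate. Their proof writes the gradient as a Fisher operator applied to the parameter error and bounds the spectrum of that operator from both sides.

We observe that only the current error needs to be controlled, and that it can be read from the matrix of log-probability ratios. The gradient is the transpose of the feature matrix applied to the weighted ratios. The error is the pseudoinverse applied to the centered ratios. One weighted sum of squares therefore controls both.

Our contributions are:

- **A short proof of the full theorem.** We derive realizability and tracking from two matrix identities and three one-line estimates. The complete argument is in Appendix A.2.
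- **An explicit rate from the same argument.** Sharpening two of the estimates gives a rate with the same problem constants as that of Yang et al. The main proof does not use this refinement.

## 2 Related Work

**Contraction through the Fisher Matrix.** Mei et al. (2020, Section 4.2.1) prove a policy-dependent contraction for entropy-regularized softmax bandits and make it uniform by bounding the action probabilities from below. Bohara and Esposito (2025) obtain a per-step contraction for exponential families with positive-definite Fisher information. For linear-softmax policies, Sui et al. (2026, Appendix D) combine the Fisher factorization with a probability bound on a ball, using identifiable coordinates and sufficiently small steps. Huang et al. (2026, Appendix B.2) also confine exact policy-gradient iterates to a ball, and Chen et al. (2026) study gradient flow in regularized Markov decision processes. The closest work is Yang et al. (2026), whose theorem we reprove. We keep the substance of their realizability argument, their observation that the error stays centered and in the feature span, and the use of an invariant ball. We replace the operator analysis.

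**Advantages and One-Point Conditions.** The expression of a softmax gradient as probability times advantage is standard (Agarwal et al., 2021; Mei et al., 2020), and Hong et al. (2026) use it for OPD. Proving convergence by expanding the squared distance to a solution is also standard, notably under the regularity condition of Candès et al. (2015); see Chi et al. (2019, Section 2.2). Recovering an error from its residual through a pseudoinverse is familiar from least squares. Our contribution is to combine these ideas so that one variance supplies all the required estimates.

## 3 Preliminaries

**Linear-Softmax Model.** We use the setting of Yang et al. (2026, Section 5). There are $n$ prefixes with positive weights $\mu_i$ summing to one, and $V$ tokens. The student feature matrix $A\in\mathbb R^{n\times d_S}$ has rows $a_i^\top$. A head $W\in\mathbb R^{d_S\times V}$ gives the distributions $p_i(W)=\operatorname{softmax}(W^\top a_i)$. Put
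$$
M=\operatorname{diag}(\mu),\qquad \Sigma=A^\top MA,\qquad \Lambda=\lambda_{\max}(\Sigma)=\|A^\top M^{1/2}\|_2^2,
$$
and assume $\Lambda>0$.

**Closed-Form Target.** Let $C=I_V-\mathbf 1\mathbf 1^\top/V$. Two teachers with features $B$ and heads $\Theta_\pm$ have centered logit change $D=B(\Theta_+-\Theta_-)C\in\mathbb R^{n\times V}$, so $DC=D$. For a reference head $W_0$ and $\beta>0$, the target and the loss are
$$
q_i=\operatorname{softmax}\bigl(W_0^\top a_i+D_{i,:}^\top/\beta\bigr),\qquad
\mathcal L(W)=\beta\sum_i\mu_i\,D_{\mathrm{KL}}\bigl(p_i(W)\,\|\,q_i\bigr).
$$

**Matrix Conventions.** We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|_2$ for the Euclidean or spectral norm. The matrix $C$ is an orthogonal projector. We have $XC=0$ exactly when each row of $X$ is constant, and $XC=X$ exactly when each row sums to zero. The Moore–Penrose pseudoinverse satisfies $A^\dagger AA^\dagger=A^\dagger$ and $A^\dagger AA^\top=A^\top$, and $AA^\dagger$ projects onto the column space of $A$.

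## 4 Method

For a head $W$, let $p_{ij}$ and $q_{ij}$ be the student and target probabilities of token $j$ at prefix $i$. Define two $n\times V$ matrices and a scalar:
$$
R_{ij}=\log\frac{p_{ij}}{q_{ij}}-D_{\mathrm{KL}}(p_i\,\|\,q_i),\qquad
G_{ij}=\mu_ip_{ij}R_{ij},\qquad
v=\langle R,G\rangle=\sum_{i,j}\mu_ip_{ij}R_{ij}^2. \tag{1}
$$
The residual $R$ is the log-probability ratio minus its mean under the student. Thus $v$ is the variance of that ratio, averaged over prefixes.

We will show that the gradient is $\beta A^\top G$ and that the error of each iterate is $A^\dagger RC$. Table 1 lists the steps that these formulas replace.

**Table 1: The two convergence arguments.** Steps that Yang et al. need only for their additional results are omitted.

| Purpose | Yang et al. (2026, Appendix A) | This proof |
|---|---|---|
| Gradient | Factor it through a Fisher operator; establish symmetry, positivity, and range | Take one partial derivative |
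| No overshoot | Bound each Fisher matrix by its absolute row sums; lift the bound to the operator | $p_{ij}^2\le p_{ij}$ |
| Progress | Lower-bound the Fisher form on centered vectors, then the operator on a subspace | $W-W^\star=A^\dagger RC$ |
| Iteration | Apply spectral bounds twice, for boundedness and then for contraction | Expand one square and induct |

## 5 Theoretical Justification

The following is Theorem 1 of Yang et al. (2026). They state it for $0<\eta\le(\beta\Lambda)^{-1}$, which is contained in the range below.

**Theorem 1 (Realizability and tracking).** *There is a head $W$ with $p_i(W)=q_i$ for all $i$ if and only if the coverage condition $(I-AA^\dagger)D=0$ holds. In that case, one such head is*
$$
W^\star=W_0+\beta^{-1}A^\dagger D,
$$
*and for each $0<\eta<2(\beta\Lambda)^{-1}$ there is $\rho\in[0,1)$ such that the iterates $W_{k+1}=W_k-\eta\nabla\mathcal L(W_k)$ starting from $W_0$ obey*
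$$
\|W_k-W^\star\|_F\le\rho^k\|W_0-W^\star\|_F\qquad\text{for all }k\ge0.
$$

*Remark (Variance measures progress).* For $\eta\le(\beta\Lambda)^{-1}$, the proof shows that each step reduces $\|W-W^\star\|_F^2$ by at least $\eta\beta v$. This amount can be computed from the student and target probabilities without knowing $W^\star$.

*Remark (Other guidance signals).* The teachers enter only through $DC=D$. The proof therefore applies unchanged to any centered guidance matrix, including the centered support-gated signal of Yang et al.

Appendix A contains the proof and a quantitative version.

## 6 Conclusion

The tracking theorem follows from comparing the gradient and the parameter error with one variance. The inequality $p^2\le p$ limits the size of the step, and the identity $W-W^\star=A^\dagger RC$ turns the resulting progress into a geometric rate. This removes the Fisher-operator analysis while preserving every conclusion of the theorem.

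## A Proofs for Theoretical Justification

We first record an explicit rate. We then prove Theorem 1 independently of it, and obtain the rate by revisiting two lines of that proof.

### A.1 Quantitative Tracking Statement

**Proposition A.1 (Explicit rate).** *Assume coverage and $V\ge2$. Let $\gamma$ be the least positive eigenvalue of $\Sigma$, and set*
$$
r=\|W_0-W^\star\|_F,\qquad a_{\max}=\max_i\|a_i\|_2,\qquad m=e^{-2a_{\max}r}\min_{i,j}q_{ij}.
$$
*For every $0<\eta<4(\beta\Lambda)^{-1}$, the bound of Theorem 1 holds with*
$$
\rho^2=1-\eta\beta\Bigl(2-\frac{\eta\beta\Lambda}{2}\Bigr)m\gamma\in[0,1).
$$

The constants $m$ and $\gamma$ are those of Yang et al. (2026, Proposition A.1), who obtain the factor $1-\eta\beta m\gamma$ for $\eta\le(\beta\Lambda)^{-1}$. On that range our factor can be slightly larger, but Bernoulli's inequality gives $\rho\le(1-\eta\beta m\gamma)^{3/4}$. At $\eta=2(\beta\Lambda)^{-1}$ we have $\rho\le1-m\gamma/\Lambda$, which is the best factor on their range. The wider range of step sizes can also be deduced from their operator bounds.

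### A.2 Proof of the Main Theorem

*Proof of Theorem 1.* Let $R$, $G$, and $v$ be as in (1). Each row of $G$ sums to zero, so $GC=G$.

**Two identities.** Up to a constant in each row, $R$ is the difference between the student logits $Z=AW$ and the target logits $AW_0+D/\beta$. Hence
$$
RC=A(W-W_0)C-D/\beta. \tag{2}
$$
Differentiating through the softmax gives
$$
\frac{\partial D_{\mathrm{KL}}(p_i\,\|\,q_i)}{\partial Z_{ij}}
=\sum_l p_{il}(\delta_{lj}-p_{ij})\Bigl(1+\log\frac{p_{il}}{q_{il}}\Bigr)=p_{ij}R_{ij},
\qquad\text{so}\qquad \nabla\mathcal L(W)=\beta A^\top G. \tag{3}
$$

**Realizability.** Proportional probability vectors are equal, so $W$ realizes the target exactly when $RC=0$. By (2), this forces the columns of $D$ into the column space of $A$, which is the coverage condition. Conversely, coverage gives $A(W^\star-W_0)C=D/\beta$, so $W^\star$ realizes the target.

**Recovering the error.** Assume coverage, let $W$ be an iterate, and put $E=W-W^\star$. Then (2) reads $RC=AEC$. The error $E$ is a linear combination of $A^\dagger D$ and the earlier gradients. By (3) and the identities $DC=D$ and $GC=G$, each of these matrices is fixed by $X\mapsto A^\dagger AXC$. Therefore
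$$
E=A^\dagger AEC=A^\dagger RC. \tag{4}
$$

**Contraction.** Let $\mathcal B$ be the closed ball with center $W^\star$ and radius $\|W_0-W^\star\|_F$. On this compact set, the positive continuous functions $\mu_ip_{ij}$ have a common lower bound $\varepsilon>0$. For an iterate $W\in\mathcal B$,
$$
\langle E,A^\top G\rangle=\langle AEC,G\rangle=\langle RC,G\rangle=v, \tag{5}
$$
$$
\|A^\top G\|_F^2\le\Lambda\|M^{-1/2}G\|_F^2=\Lambda\sum_{i,j}\mu_ip_{ij}^2R_{ij}^2\le\Lambda v, \tag{6}
$$
$$
\|E\|_F^2\le\|A^\dagger\|_2^2\,\|R\|_F^2\le\|A^\dagger\|_2^2\,v/\varepsilon. \tag{7}
$$
Here (5) uses $GC=G$, (6) uses $p_{ij}\le1$, and (7) uses (4). With $h=\eta\beta$, the next error is $E-hA^\top G$. Expanding its squared norm gives
$$
\|E-hA^\top G\|_F^2\le\|E\|_F^2-h(2-h\Lambda)\,v\le(1-c)\|E\|_F^2,
\qquad c=\frac{h(2-h\Lambda)\,\varepsilon}{\|A^\dagger\|_2^2}>0.
$$
In particular, the next iterate lies in $\mathcal B$. Induction from $W_0$ proves the theorem with $\rho=\sqrt{\max\{1-c,0\}}$. $\square$

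### A.3 Proof of the Explicit Rate

*Proof of Proposition A.1.* Let $W\in\mathcal B$ be an iterate. Identities (2)–(5) hold for every step size. We sharpen (6) and (7).

**Gradient size.** Fix $i$ and put $g_j=p_{ij}R_{ij}$. Since $\sum_jg_j=0$, no entry exceeds $\|g\|_1/2$ in absolute value. Together with Jensen's inequality, this gives
$$
\|g\|_2^2\le\tfrac12\|g\|_1^2\le\tfrac12\sum_jp_{ij}R_{ij}^2.
$$
Thus (6) improves to $\|A^\top G\|_F^2\le\Lambda v/2$.

**Error size.** The logits of $W$ and $W^\star$ differ by at most $a_{\max}r$ in each entry. Comparing numerators and denominators in the softmax, as Yang et al. do, gives $p_{ij}\ge e^{-2a_{\max}r}q_{ij}\ge m$. By (4), $EC=E$ and the columns of $E$ lie in $\operatorname{range}(A^\dagger)=\operatorname{range}(\Sigma)$. Hence
$$
v\ge m\|M^{1/2}R\|_F^2\ge m\|M^{1/2}RC\|_F^2=m\langle E,\Sigma E\rangle\ge m\gamma\|E\|_F^2.
$$

**Contraction.** For $0<h<4/\Lambda$, the same expansion now yields
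$$
\|E-hA^\top G\|_F^2\le\bigl(1-h(2-h\Lambda/2)\,m\gamma\bigr)\|E\|_F^2.
$$
The factor lies in $[0,1)$ because $0<h(2-h\Lambda/2)\le2/\Lambda$, $0<m\le1/2$, and $0<\gamma\le\Lambda$. The iterates again stay in $\mathcal B$, and induction completes the proof. $\square$
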